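# Polynomial Bounds on the Modes and Degree Needed to Prove Global Stability of Fluid Flows using Sum-of-Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goulart and Chernyshenko proposed proving global stability of a steady flow with a Lyapunov functional that is polynomial in finitely many mode amplitudes and the energy of the remainder. They showed, under technical conditions, that such a functional exists in an unspecified range beyond the energy stability limit. We bound the number of modes and the degree that suffice, with no restriction to that range.

We consider a smooth, linearly stable flow in a bounded no-slip domain of dimension $D=2$ or $3$. The bounds involve a margin $\delta$, which measures the smallest force able to sustain a time-periodic perturbation. It is positive exactly when all weak solutions obeying the energy inequality decay. In that case a weighted version of their sum-of-squares problem has a solution with at most $K\delta^{-D}$ modes and degree at most $K\delta^{-D-3}\log(2/\delta)$. For a given domain and a given $C^2$ bound on the flow, $K$ is polynomial in the Reynolds number and the linear resolvent norm, and both bounds are polynomial in $Re/\delta$. The degree bound covers the whole certificate, which is valid on the entire state space. Conversely, this problem has no solution with fewer than $\delta^{-D/6}/K$ modes.

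## 1. Background and problem statement

This paper estimates how large a sum-of-squares (SOS) computation must be in order to prove that a flow is globally stable. It combines the Lyapunov method for fluids of Goulart and Chernyshenko [1] with ideas from the theory of recurrence and from polynomial approximation.

Let $\Omega\subset\mathbb R^D$, $D\in\{2,3\}$, be a smooth bounded domain, and let $\nu=1/Re\le1$. Let $U\in C^2(\bar\Omega)$ be a steady solution of the forced incompressible Navier–Stokes equations that vanishes on $\partial\Omega$. A perturbation $u$ obeys

$$\dot u=F(u):=\mathcal Lu-B(u,u),\qquad \mathcal L=-\nu A+L,\qquad Lu=-B(U,u)-B(u,U). \tag{1}$$

Here $A$ is the no-slip Stokes operator and $B(v,v')$ is the Leray projection of $v\cdot\nabla v'$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm, and $\|v\|_\alpha=\|A^{\alpha/2}v\|$. The orthonormal eigenfunctions of $A$ are $e_j$, with eigenvalues $\lambda_1\le\lambda_2\le\cdots$. The projection onto the first $n$ of them is $P_n$, and $Q_n=I-P_n$.

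Throughout, $C$ denotes constants depending only on $\Omega$ and an upper bound for $\|U\|_{C^2}$. We use the standard estimates [15,16]

$$\begin{gathered}
C^{-1}j^{2/D}\le\lambda_j\le Cj^{2/D},\\
\|Lv\|\le C\|v\|_1,\quad \|Lv\|_{-1}\le C\|v\|,\quad |\langle v,Lv'\rangle+\langle v',Lv\rangle|\le C\|v\|\|v'\|,\\
\|B(v,v')\|_{-3}\le C\|v\|\|v'\|,\quad \|B(v,v')\|_{-2}\le C\|v\|\|v'\|_1,\quad \langle v',B(v,v')\rangle=0.
\end{gathered}\tag{2}$$

The last two lines follow from integration by parts and the embeddings $H^2\subset L^\infty$ and $H^3\subset W^{1,\infty}$.

A *weak solution* is a weakly continuous distributional solution of (1) in $L^\infty_{loc}L^2\cap L^2_{loc}H^1_0$ that satisfies $\frac{d}{dt}\|u\|^2\le2\langle u,\mathcal Lu\rangle$ in the sense of distributions. The flow is *globally stable* if every weak solution tends to zero in $L^2$. The energy method [2] proves this when $\langle u,\mathcal Lu\rangle$ is negative definite, which holds below the energy stability limit.

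**We assume throughout that the flow is linearly stable**, meaning that the spectrum of $\mathcal L$ lies in the open left half-plane. Then

$$M:=1+\sup_{\omega\in\mathbb R}\|(i\omega-\mathcal L)^{-1}\|<\infty .$$

The letter $c$ denotes absolute positive integers, and $K$ denotes constants with $1\le K\le C(Re\,M)^c$. All of $C$, $c$ and $K$ may change from line to line.

### 1.1 SOS methods for fluid systems

The method of [1] uses SOS programming [3] to search for a Lyapunov functional depending on $n$ mode amplitudes and the energy of the remaining modes. The existence theorem in [1] concerns flows that remain globally stable near the energy limit. Under linear stability and further nondegeneracy conditions, it gives a quartic functional in some neighborhood of that limit. It does not estimate the neighborhood or the number of modes, and it leaves open whether an SOS certificate exists.

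The method has since been applied to rotating Couette flow [4], and to two-dimensional Couette and Poiseuille flows [5,6]. Darrow, Carlson and Goluskin [7] identified a simple quartic family for two-dimensional shear flows. These works treat particular flows at low degree.

For the Navier–Stokes equations, Rosa and Temam [8] proved that cylindrical functionals give optimal bounds on time averages, without a rate. Degree bounds are known for ordinary differential equations on bounded sets. That of Peet and Papachristodoulou [9] grows at least exponentially with the decay time. Zhao, Zhao and Gan [10] obtain a single-exponential bound, which does not cover the SOS multipliers. We know of no earlier bound on the modes or the degree sufficient to certify global stability of a general Navier–Stokes flow.

### 1.2 A margin of global stability

A *cycle* is a nonzero, time-periodic, Lipschitz function $u(t)$ with values in the span of finitely many $e_j$. It solves $\dot u=F(u)+g$ with the force $g:=\dot u-F(u)$. With $m=\max_t\|u(t)\|$, define

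$$\operatorname{cost}(u)=\sup_{t_0}\int_{t_0}^{t_0+1}\left(\frac{\|g\|_{-3}}{m}+\frac{\langle g,u\rangle_+}{m^2}\right)dt,\qquad \delta=\min\Big\{1,\ \inf_u\operatorname{cost}(u)\Big\}.$$

The cost measures the force and the work it supplies, relative to the motion it sustains. Thus $1/\delta$ is a nonlinear analogue of the resolvent norm. Its definition does not refer to Lyapunov functionals or to any fixed truncation.

Section 2 formulates the SOS problem and states the main theorem. Section 3 constructs a Lipschitz Lyapunov function. It penalizes deviations from trajectories, as in the work of Conley [11] and of Fathi and Pageault [12]. Section 4 converts this function to a polynomial, using the kernel method of Fang and Fawzi [13] and Chebyshev needle polynomials [14]. The Lipschitz constant is exponentially large, but only its logarithm enters the degree. Section 5 proves the lower bound and characterizes positivity of $\delta$.

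## 2. Infinite Dimensional Flow Models

### 2.1 An uncertain system with weighted bounds

Fix $n\ge1$ and set $\lambda=\lambda_{n+1}$. Following [1], we describe $u$ by

$$a=P_nu\in\mathbb R^n,\qquad q=\|Q_nu\|,\qquad s=|a|^2+q^2,\qquad x=(a,s).$$

Let $f(a)=P_nF(a)$, so that $a\cdot f(a)=\langle a,\mathcal La\rangle$. Define

$$w(x)=2\langle a,\mathcal La\rangle-2\nu\lambda q^2+C_0\big(\lambda^{-1/2}|a|^2+\lambda^{1/2}q^2\big),\qquad q^2=s-|a|^2.$$

By (2) and Young's inequality, we can fix a constant $C_0\ge4$ of type $C$, independent of $n$ and $\nu$, such that

$$\|P_nF(u)-f(a)\|_{-3}^2\le\tfrac14C_0\,q^2(1+s),\qquad 2\langle u,\mathcal Lu\rangle\le w(x)-\lambda^{-1/2}s. \tag{3}$$

Every weak solution therefore satisfies

$$\dot a=f(a)+q\theta,\qquad \dot s\le w(x),\qquad \psi:=C_0(1+s)-\|\theta\|_{-3}^2\ge0 \tag{4}$$

for some $\theta(t)\in\mathbb R^n$. The main difference from [1] is the weighted norm on $\theta$, which makes $C_0$ independent of $n$.

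### 2.2 The sum-of-squares problem

Put $\Phi=(f(a)+q\theta,\,w)$. For a polynomial $V(a,s)$ let $\mathcal DV=\nabla V\cdot\Phi$. Let $\Sigma$ be the set of sums of squares of polynomials in $(a,q)$. We write $p\preceq p'$ if

$$p'-p=p_0+p_1\psi,\qquad p_0\text{ a sum of squares in }(a,q,\theta),\quad p_1\in\Sigma .$$

The problem is to find $V$ such that

$$V(0,0)=0,\qquad V-s\in\Sigma,\qquad \partial_sV\in\Sigma,\qquad \mathcal DV\preceq-s. \tag{SOS}$$

The *degree* of a solution is the largest degree in $(a,q,\theta)$ of $V$, $p_0$ and $p_1$. For fixed $n$ and degree, (SOS) is a semidefinite program.

**Main Theorem.** *Let the flow be as in Section 1, and in particular linearly stable. There is a constant $K\le C(Re\,M)^c$ for which the following hold.*

**(a)** *If $\delta>0$ and $n\ge K\delta^{-D}$, then (SOS) has a solution of degree at most $Kn^{1+3/D}\log n$.*

**(b)** *If (SOS) has a solution of any degree with $n$ modes, then $\delta>0$ and $n\ge\delta^{-D/6}/K$.*

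**(c)** *The flow is globally stable if and only if $\delta>0$. In that case $M\le C/\delta$.*

Taking the smallest $n$ allowed in (a) gives, with a larger $K$,

$$n\le K\delta^{-D},\qquad \text{degree}\le K\delta^{-D-3}\log(2/\delta).$$

By (c), both are at most $C(Re/\delta)^c$. An unsuccessful computation also carries information. If $n\ge K$ and (SOS) has no solution of the degree in (a), then some cycle has cost less than $(K/n)^{1/D}$.

We first check that a solution of (SOS) proves stability.

**Lemma 1.** *If (SOS) has a solution, every weak solution decays exponentially.*

*Proof.* Mollify $x(t)$ in time. The mollified path stays in the convex set $\{s\ge|a|^2\}$, where $\partial_sV\ge0$. Apply the chain rule and (4), and remove the mollification by bounded convergence. This gives $\frac{d}{dt}V\le\mathcal DV\le-s$ in distributions.

Since $V\ge s$, the solution is bounded. As a polynomial in $(a,q)$, $V$ is nonnegative and vanishes at the origin. Hence it is at most a multiple of $s$ on bounded sets, and exponential decay follows. ∎

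We will use the following rules.

- A nonnegative polynomial of degree at most two, in $x$ or in $(a,q,\theta)$, is a sum of squares.
- A univariate polynomial that is nonnegative on $[0,\infty)$ equals $p_0(t)+tp_1(t)$, with $p_0,p_1$ sums of squares and no increase in degree. Substituting an element of $\Sigma$ for $t$ therefore gives an element of $\Sigma$.
- The order $\preceq$ is preserved by addition and by multiplication by elements of $\Sigma$. It is also preserved by integration of families of bounded degree, since a convex cone in a finite dimensional space contains the integrals of functions valued in it.
- If $p$ does not depend on $\theta$, then $p\succeq0$ is equivalent to $p\in\Sigma$, as one sees by setting $\theta=0$. For such polynomials, $0\preceq p\preceq p'$ implies $p^j\preceq p'^j$.

The first rule and the definition of $\psi$ give, for $\xi\in\mathbb R^n$ and $t>0$,

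$$2q\,\xi\cdot\theta\preceq\|\xi\|_3\big(q^2/t+t\|\theta\|_{-3}^2\big)\preceq\|\xi\|_3\big(q^2/t+tC_0(1+s)\big). \tag{5}$$

### 2.3 Very small and very large perturbations

As in [1,7], small perturbations are controlled by a reweighted energy, and large ones by a shifted energy. The following quantitative form is proved in Appendix A.

**Lemma 2.** *There are $k\le K$ and a symmetric positive semidefinite operator $X=P_kXP_k$ with $\|X\|\le K$ such that, with $U_k=P_kU$, every field $a$ with finitely many modes satisfies*

$$2\langle a+Xa,\mathcal La\rangle\le-6\|a\|^2,\qquad 2\langle a+U_k,F(a)\rangle\le K-\nu\|a\|_1^2. \tag{6}$$

In particular $\|Xa\|_3\le K\|a\|$ and $\|U_k\|_3\le K$.

From here to the end of Section 4 we assume $\lambda\ge K\delta^{-2}$ with $K$ sufficiently large. By (2), this follows from the hypothesis of (a). The finitely many constants of type $K$ that appear are fixed before $\lambda$. We may therefore assume that $\lambda$ exceeds any fixed power of them, that $n\ge k$, and that $n\le\lambda^2$. We then have $w\preceq Cs$ and $\pm w\preceq C\lambda s$.

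**Lemma 3.** *There are $\rho,\gamma\in[1/K,1]$ and $R_0,R\in[1,K]$ such that*

$$V_0=s+a\cdot Xa,\qquad z=(|a+U_k|^2+q^2)/R_0$$

*satisfy*

$$\mathcal DV_0\preceq-3s+s^3/\rho^2,\qquad \mathcal Dz\preceq\gamma(\tfrac18-z),\qquad s\preceq\tfrac12(R-1)(1+z). \tag{7}$$

*Proof.* We have

$$\mathcal DV_0=2\langle a+Xa,\mathcal La\rangle-2\langle Xa,B(a,a)\rangle+2q\,Xa\cdot\theta-2\nu\lambda q^2+C_0(\lambda^{-1/2}|a|^2+\lambda^{1/2}q^2).$$

For $i\le k$, the quadratic forms $B_i=\langle e_i,B(a,a)\rangle$ satisfy $\pm B_i\preceq K|a|^2$. Multiplying the two inequalities gives $B_i^2\preceq K|a|^4$. Hence

$$-2\langle Xa,B(a,a)\rangle\preceq\tfrac12|a|^2+Ks^2.$$

Lagrange's identity gives $(Xa\cdot\theta)^2\preceq\|Xa\|_3^2\|\theta\|_{-3}^2\preceq K|a|^2(1+s)$. Hence

$$2q\,Xa\cdot\theta\preceq Kq^2+\tfrac12|a|^2(1+s).$$

By (6), $\mathcal DV_0\preceq-4s+Ks^2$ for large $\lambda$. The first claim follows from $Ks^2\preceq s+K^2s^3/4$.

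Next put $Z=s+2U_k\cdot a+|U_k|^2$. Then $\mathcal DZ=w+2U_k\cdot f+2qU_k\cdot\theta$, and $(a+U_k)\cdot f(a)$ is quadratic in $a$. By (6), and by (5) with a sufficiently small $t=1/K$, we obtain $\mathcal DZ\preceq K-s/K$. The remaining claims follow from $Z\preceq2s+2|U_k|^2$ and $s\preceq2Z+2|U_k|^2$. ∎

The first inequality in (7) remains true if $\rho$ is decreased.

## 3. Construction of a Lipschitz Lyapunov Function

### 3.1 A relaxed system

We now enlarge (4) slightly, to leave room for polynomial approximation. Write $y=(b,\sigma)\in\mathbb R^n\times\mathbb R$, and set

$$\zeta=\lambda^{-3/2},\qquad \mathcal A=\{y:\ |b|^2-\zeta\le\sigma\le R\},\qquad \tau(y)=(\sigma-|b|^2+2\zeta)^{1/2}.$$

The set $\mathcal A$ is compact and convex. On it, $|y|\le K$ and $\zeta^{1/2}\le\tau\le K$. With $K_1=2+C_0(1+R)$, define

$$J(y,\dot y)=\big(\|\dot b-f(b)\|_{-3}-K_1\tau\big)_++\big(\dot\sigma-w(y)-\lambda^{-1/2}\big)_+ .$$

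The *defect* of a Lipschitz path in $\mathcal A$ is $\int J\,dt$. For $\xi=(\xi_a,\xi_s)$ with $\xi_s\ge0$, let

$$\mathcal H(y,\xi)=\max_{J(y,v)=0}\xi\cdot v=\xi_a\cdot f(b)+K_1\tau\|\xi_a\|_3+\xi_s\big(w(y)+\lambda^{-1/2}\big).$$

The definition of $w$ gives, on $\mathcal A$,

$$w(y)+\lambda^{-1/2}\le2\langle b,\mathcal Lb\rangle-2\nu\lambda\tau^2+K(\lambda^{-1/2}+\lambda^{1/2}\tau^2). \tag{8}$$

### 3.2 Closed paths produce cycles

A closed path can be realized as a fluid motion by placing all the unresolved energy in one additional mode.

**Lemma 4.** *Let $y(t)$ be a periodic Lipschitz path in $\mathcal A$ whose defect on every unit time interval is at most $3\lambda^{-2}$. Then $u=b+\tau e_{n+1}$ is a cycle with $\|u\|^2=\sigma+2\zeta$, and on every unit interval*

$$\int\big(\|g\|_{-3}+\langle g,u\rangle_+\big)\,dt\le K\lambda^{-1/2}.$$

*Proof.* All integrals are over a fixed unit interval. By (8),

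$$\dot\sigma+2\nu\|b\|_1^2+\nu\lambda\tau^2\le K+J.$$

Since $\sigma$ is bounded,

$$\int\big(|\dot\sigma|+\|b\|_1^2+\lambda\tau^2\big)\le K,\qquad\text{and so}\qquad\int\tau\le K\lambda^{-1/2}. \tag{9}$$

We first estimate the work. By (2), $2\langle u,\mathcal Lu\rangle\ge2\langle b,\mathcal Lb\rangle-2\nu\lambda\tau^2-K\tau$. Therefore

$$2\langle g,u\rangle=\dot\sigma-2\langle u,\mathcal Lu\rangle\le K(\lambda^{-1/2}+\lambda^{1/2}\tau^2+\tau)+J .$$

The right side is nonnegative, and its integral is at most $K\lambda^{-1/2}$ by (9).

The force is

$$g=(\dot b-f(b))-Q_nF(b)-(F(u)-F(b))+\dot\tau e_{n+1}.$$

In the norm $\|\cdot\|_{-3}$, the first three terms are bounded by $K_1\tau+J$, $K\lambda^{-1/2}\|b\|_1$ and $K\tau$ respectively. The second bound uses $Q_nAb=0$ and $\|Q_nv\|_{-3}\le\lambda^{-1/2}\|v\|_{-2}$.

The last term has norm $\zeta|\dot\sigma-2b\cdot\dot b|/(2\tau)$. We have

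$$|b\cdot\dot b|\le C\|b\|_1^2+\|b\|_3(K_1\tau+J),\qquad \|b\|_3\le\min\{\lambda\|b\|_1,\ K\lambda^{3/2}\}.$$

Since $\tau\ge\lambda^{-3/4}$, that norm is at most

$$K\lambda^{-3/4}(|\dot\sigma|+\|b\|_1^2)+K\lambda^{-1/2}\|b\|_1+K\lambda^{3/4}J .$$

By (9), each of these bounds has integral at most $K\lambda^{-1/2}$. ∎

### 3.3 The Lyapunov function

Put $\Lambda=\lambda^n$.

**Lemma 5.** *After decreasing $\rho$ to another number of the form $1/K$, there are $\rho_1\ge1/K$ and a function $\varphi:\mathcal A\to[0,\Lambda^c]$ with the following properties. It has Lipschitz constant at most $\Lambda^c$, is nondecreasing in $\sigma$, vanishes for $\sigma\le\rho_1$, and satisfies*

$$\mathcal H(y,\nabla\varphi(y))\le-\mathbf 1_{\{|y|\ge\rho\}}\quad\text{for almost every }y\in\mathcal A .$$

*Proof.* **Near the origin.** We have $\nabla V_0(y)=(2Xb,1)$. By (6), (8) and $\tau\le\lambda^{-1/2}+\lambda^{1/2}\tau^2$,

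$$\mathcal H(y,\nabla V_0)\le-6(|b|^2+\tau^2)+K|b|^3+K\lambda^{-1/2}.$$

Since $|b|^2+\tau^2=\sigma+2\zeta$, we can decrease $\rho$ so that

$$\mathcal H(y,\nabla V_0)\le-\sigma+K\lambda^{-1/2}\qquad\text{whenever }\sigma\le\rho^2. \tag{10}$$

On $\mathcal A$ we have $\sigma\le V_0\le K(\sigma+2\zeta)$. Choose $\rho_1=1/K$ so that, for large $\lambda$, $V_0\ge\rho^2/4$ implies $\sigma\ge2\rho_1$. Since $|y|^2\le\sigma+\zeta+\sigma^2$, we also have $V_0>\rho^2/4$ whenever $|y|\ge\rho$.

**A bound on transients.** Cover $\mathcal A$ by $N\le\Lambda^c$ cubes, so small that two points of one cube satisfy $\|b-b'\|_{-3}+|\sigma-\sigma'|\le\lambda^{-2}$. A straight segment from $y$ to $y'$, traversed in time $h$, has defect at most

$$\|b'-b\|_{-3}+(\sigma'-\sigma)_++O(h)\qquad(h\to0). \tag{11}$$

We claim that a path of total defect at most $\lambda^{-2}$ spends time at most $N+1$ in $\{\sigma\ge\rho_1\}$. Otherwise it lies in that set at $N+1$ times that are pairwise at least one unit apart. At two of these times it lies in the same cube. Close the portion between them with a fast segment.

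The resulting periodic path has period at least one and defect at most $3\lambda^{-2}$ per period. Lemma 4 gives a cycle with $m^2\ge\rho_1$, and hence with cost at most $K\lambda^{-1/2}$. By our choice of $\lambda$ this is less than $\delta$, a contradiction.

**Away from the origin.** Fix $T_*=\Lambda^c\ge\max\{N+1,1/\rho_1\}$. Cutting an arbitrary path into pieces of defect at most $\lambda^{-2}$ shows that it spends time at most $T_*(1+\lambda^2\int J)$ in $\{\sigma\ge\rho_1\}$. Define

$$\hat\varphi(y)=\sup\int\big(\mathbf 1_{\{\sigma\ge\rho_1\}}-T_*\lambda^2J\big)\,dt,$$

where the supremum is over Lipschitz paths in $\mathcal A$ of finite duration starting at $y$. Then $0\le\hat\varphi\le T_*$. Prefixing a fast segment and using (11) gives

$$\hat\varphi(y)\ge\hat\varphi(y')-T_*\lambda^2\big(\|b'-b\|_{-3}+(\sigma'-\sigma)_+\big).$$

So $\hat\varphi$ is $\Lambda^c$-Lipschitz and nondecreasing in $\sigma$.

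Let $y$ be an interior point of differentiability with $\sigma>\rho_1$, and let $J(y,v)=0$. The path $y+tv$, $0\le t\le h$, has defect $o(h)$. Hence $\hat\varphi(y)\ge h-o(h)+\hat\varphi(y+hv)$, and so $\mathcal H(y,\nabla\hat\varphi)\le-1$.

**Joining the two.** Set

$$\varphi=\min\Big\{4\rho^{-2}(T_*+1)\,(V_0-\rho^2/4)_+,\ \hat\varphi+1\Big\}.$$

This vanishes where $V_0\le\rho^2/4$. Elsewhere $\sigma\ge2\rho_1$, and almost everywhere $\nabla\varphi$ is the gradient of a branch attaining the minimum.

For the second branch we have just shown $\mathcal H\le-1$. The first branch can attain the minimum only where $\sigma\le V_0\le\rho^2/2$. There (10) gives $\mathcal H(y,\nabla V_0)\le-\rho_1$, and again $\mathcal H(y,\nabla\varphi)\le-1$. ∎

## 4. Construction of a Sum-of-Squares Certificate

We now prove part (a). Let $d$ be an integer with $K\le d\le\lambda^4$, to be chosen at the end. None of the absolute constants $c$ depends on $d$. Every certificate below is built by the rules of Section 2.2 and has degree at most $cd$.

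### 4.1 A polynomial kernel

By (7), we can choose $R'\in[2,K]$ such that the ball $Y=\{|y|\le R'\}$ contains the unit neighborhood of $\mathcal A$, and

$$0\preceq t\preceq R'^2(1+z^2)/8\qquad\text{for }t=s\text{ and for }t=|x|^2. \tag{12}$$

Put $S=18R'^2$ and $\Delta_y=|x-y|^2$. For $y\in Y$ we have $\Delta_y\preceq2|x|^2+2R'^2\preceq S(1+z^2)/8$.

Let $r=\zeta/K_2$, where $K_2$ is a sufficiently large constant of type $K$. With $T_d$ the Chebyshev polynomial, define

$$\kappa(t)=\left(\frac{T_d(1+2(r^2-t)/S)}{T_d(1+2r^2/S)}\right)^2,\qquad \eta=(1+2r/\sqrt S)^{-2d}.$$

Then $4^{-d}\le\eta\le e^{-2dr/\sqrt S}$, and $T_d(1+2r^2/S)^{-2}\le4\eta$. Recall that $|T_d|\le1$ on $[-1,1]$, that $T_d$ increases on $[1,\infty)$, and that $|T_d(t)|\le|2t|^d$ for $|t|\ge1$. It follows that for all $t\ge0$,

$$\kappa(t)\le1+(4t/S)^{2d},\qquad (t-r^2)\kappa(t)\le4\eta S\big(1+(4t/S)^{2d+1}\big). \tag{13}$$

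The polynomial being squared equals $1$ at $t=0$ and is bounded by $1$ on $[0,S]$. By Markov's inequality its derivative there is at most $2d^2/S$ in modulus. Hence

$$\kappa(t)\ge\tfrac14\qquad\text{for }0\le t\le d^{-2}. \tag{14}$$

To keep track of errors, call a polynomial $p$

- *moderate* if $p\preceq\Lambda^c(1+z^{cd})$;
- *negligible* if $p\preceq\Lambda^c(\eta+z^d+z^{cd})$.

Both conditions are one-sided. For $z\ge0$ and $d\le j\le cd$ we have $z^j\le z^d+z^{cd}$. Consequently the product of a negligible and a moderate polynomial is negligible, provided one of the factors lies in $\Sigma$. Since $Y$ has volume at most $\Lambda^c$, both properties are preserved by integration over $Y$ when $c$ is uniform in $y$, as it always is below.

For $t=s$ or $t=\Delta_y$ with $y\in Y$, we have $(4t/S)^j\preceq((1+z^2)/2)^j\preceq1+z^{2j}$. Thus (13) shows that

$$\kappa(t)\in\Sigma\text{ is moderate},\qquad (t-r^2)\kappa(t)\text{ is negligible}. \tag{15}$$

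Write $\kappa_y=\kappa(\Delta_y)$. Let $G(x)$ have degree at most two, with $|\nabla G(y)|\le\Gamma$ and Hessian norm at most $2\Gamma$, where $\Gamma\le\Lambda^c$. Then

$$G(x)-G(y)\le\Gamma\Delta_y^{1/2}+\Gamma\Delta_y\le3\Gamma r+\frac{2\Gamma}{r}(\Delta_y-r^2).$$

The two outer expressions are quadratic in $x$, so the inequality between them holds in the order $\preceq$. Multiplying by $\kappa_y$, we find that

$$\kappa_y\big(G(x)-G(y)-3\Gamma r\big)\text{ is negligible}. \tag{16}$$

**Lemma 6.** *For $y=(b,\sigma)\in Y$ the following polynomials are negligible, uniformly in $y$:*

1. *$\kappa_y\,(\xi\cdot\Phi-\mathcal H(y,\xi))$, if $y\in\mathcal A$, $\xi_s\ge0$ and $|\xi|\le\Lambda^c$;*
2. *$\kappa_y$, if $y\notin\mathcal A$;*
3. *$\kappa(s)\kappa_y$, if $\sigma\ge\rho_1$.*

*Proof.* For the first claim, (5) with $t=\tau=\tau(y)$ gives $\xi\cdot\Phi\preceq G_1+G_2$, where

$$G_1=\xi_a\cdot f(a)+\tfrac12\|\xi_a\|_3\Big(\frac{s-|a|^2}{\tau}+\tau C_0(1+s)\Big),\qquad G_2=\xi_sw(x).$$

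Both are quadratic in $x$. By (2), we may apply (16) with $\Gamma_1=K\|\xi_a\|_3/\tau$ and $\Gamma_2=K\lambda\xi_s$. Since $\tau^2\ge\zeta$, for large $K_2$ we have

$$3\Gamma_1r\le\tau\|\xi_a\|_3,\qquad 3\Gamma_2r\le\lambda^{-1/2}\xi_s.$$

Also $G_1(y)\le\xi_a\cdot f(b)+(K_1-1)\tau\|\xi_a\|_3$. Hence $G_1(y)+G_2(y)+3(\Gamma_1+\Gamma_2)r\le\mathcal H(y,\xi)$, which proves the claim.

For the second claim, suppose first that $\sigma<|b|^2-\zeta$. Apply (16) to $G=s-|a|^2=q^2$ with $\Gamma=K$. Then $\kappa_y(\zeta-3Kr)$ is negligible, and $3Kr\le\zeta/2$.

Suppose instead that $\sigma>R$. Applying (16) to $G=-s$ shows that

$$\kappa_y(\sigma-s-3r)\text{ is negligible}. \tag{17}$$

By (7) and $z\preceq1+z^d$, we have $s\preceq R-1+Rz^d$. So $\kappa_y(1-3r-Rz^d)$ is negligible. Since $\kappa_yz^d$ is negligible, so is $\kappa_y$.

For the third claim, note that (17) holds for every $y\in Y$. Multiply it by $\kappa(s)$, and add the negligible polynomial $\kappa_y\kappa(s)(s-r^2)$. The sum is $\kappa(s)\kappa_y(\sigma-3r-r^2)$, whose last factor is at least $\rho_1/2$. ∎

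### 4.2 Smoothing the Lipschitz function

Extend $\varphi$ to $\mathbb R^{n+1}$ by composing it with the nearest-point projection onto $\mathcal A$ and multiplying by $(1-\operatorname{dist}(y,\mathcal A))_+$. The extension is nonnegative, $\Lambda^c$-Lipschitz and supported in $Y$. Define

$$W(x)=\int\varphi(y)\,\kappa_y\,dy,\qquad I(x)=\int_{\rho\le|y|\le R'}\kappa_y\,dy .$$

Both are moderate elements of $\Sigma$. Integration by parts gives $\nabla W=\int\kappa_y\nabla\varphi(y)\,dy$. We claim that

$$\mathcal DW+I,\qquad-\partial_sW,\qquad\kappa(s)W\qquad\text{are negligible}. \tag{18}$$

On $Y\setminus\mathcal A$, all three integrands are negligible by Lemma 6(2). Here we use that $\xi\cdot\Phi$ is moderate for $|\xi|\le\Lambda^c$, by (5) and $\pm w\preceq C\lambda s$.

On $\mathcal A$, the first integrand is negligible by Lemmas 5 and 6(1). The second is $\preceq0$ because $\partial_\sigma\varphi\ge0$. The third is negligible by Lemma 6(3), because $\varphi$ vanishes for $\sigma\le\rho_1$. This proves (18).

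The polynomial $W$ need not vanish at the origin, so we multiply it by the cutoff

$$\chi(s)=\int_0^s\kappa(t)\,dt=s\,\chi_1(s).$$

Both $\chi$ and $\chi_1$ are moderate elements of $\Sigma$, by (13). We need lower bounds on $\chi_1$ and $I$.

By (14), $\chi_1\ge\Lambda^{-c}$ on $[0,R'^2]$. Therefore

$$1-\Lambda^c\chi_1(s)\le(s/R'^2)^d\qquad\text{for all }s\ge0. \tag{19}$$

The polynomial $I$ is invariant under orthogonal transformations of $x$. Hence $I=\tilde I(|x|^2)$ for a univariate polynomial $\tilde I$ that is nonnegative on $[0,\infty)$. If $\rho\le|x|\le R'$, the domain of integration contains a ball of radius $1/(2d)$ lying within distance $1/d$ of $x$. This ball has volume at least $(d\sqrt{n+1})^{-n-1}\ge\Lambda^{-c}$. By (14), $\tilde I\ge\Lambda^{-c}$ on $[\rho^2,R'^2]$, and so

$$t-\rho^2-\Lambda^c\tilde I(t)\le R'^2(t/R'^2)^d\qquad\text{for all }t\ge0. \tag{20}$$

Inequalities (19) and (20) are univariate, so they hold in the order $\preceq$, with $t=|x|^2$ in (20). Their right sides are negligible, because (12) gives $(t/R'^2)^d\preceq4^{-d}(1+z^{2d})$.

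Take the same $c$ in both. Multiply (19) by $\Lambda^cI$, add (20), and use $s^2\preceq|x|^2$. With $\Lambda_1=\Lambda^{2c}$, this shows that

$$s^2-\rho^2-\Lambda_1\chi_1I\quad\text{is negligible}. \tag{21}$$

### 4.3 The polynomial Lyapunov functional

Let $V_1=\rho^{-2}\Lambda_1\chi(s)W$. Since $w\preceq Cs$,

$$\mathcal DV_1\preceq\rho^{-2}\Lambda_1\,s\,\big[\chi_1(\mathcal DW+I)-\chi_1I+C\kappa(s)W\big].$$

Also $-\partial_sV_1\preceq\rho^{-2}\Lambda_1\chi\cdot(-\partial_sW)$. By (18) and (21), there is an absolute constant $c_1$ such that

$$\mathcal DV_1\preceq s-s^3/\rho^2+s\mathcal N,\qquad-\partial_sV_1\preceq\mathcal N,\qquad \mathcal N:=\Lambda^{c_1}(\eta+z^d+z^{c_1d}). \tag{22}$$

The terms in $\mathcal N$ that grow with $z$ are removed by a product of energies of the kind suggested in [1]:

$$V_2=\Lambda^{c_1}s\,(z^d+z^{c_1d}).$$

For $j\ge d$ we have $j\gamma\ge2(C+1)$, because $d\ge K$. Hence (7) gives

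$$\mathcal D(sz^j)\preceq sz^{j-1}\big(Cz+j\gamma(\tfrac18-z)\big)\preceq s\Big(-z^j+j\gamma z^{j-1}\big(\tfrac18-\tfrac z2\big)\Big)\preceq s(d\eta-z^j).$$

The last step is univariate. For $z\ge0$, the expression $j\gamma z^{j-1}(\frac18-\frac z2)$ is positive only if $z<\frac14$, and it is then at most $j4^{-j}\le d4^{-d}\le d\eta$. Since $\partial_sz=1/R_0$, we also have $\partial_sV_2\succeq\Lambda^{c_1}(z^d+z^{c_1d})$.

Now set

$$V=V_0+V_1+V_2 .$$

Then $V(0,0)=0$ and $V-s\in\Sigma$. Adding the estimates for the three terms gives

$$\mathcal DV\preceq-2s+(2d+1)\Lambda^{c_1}\eta\,s,\qquad \partial_sV\succeq1-\Lambda^{c_1}\eta .$$

So $V$ solves (SOS) as soon as $(2d+1)\Lambda^{c_1}\eta\le1$. Since $2d+1\le\Lambda^5$, this holds for

$$d=\big\lceil(c_1+5)(\sqrt S/r)\log\Lambda\big\rceil\le Kn\lambda^{3/2}\log\lambda .$$

By (2), $n\le C\lambda^{3/2}$, so this choice satisfies $K\le d\le\lambda^4$ for large $\lambda$. Also by (2), the degree $cd$ is at most $Kn^{1+3/D}\log n$. This proves part (a). ∎

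## 5. The Margin as a Measure of Computational Complexity

We now drop the assumption that $\lambda$ is large. We will use the following consequence of Gronwall's inequality. Let $E\ge0$ be periodic with $\dot E\le-E/K+h$, where $h\ge0$ has integral at most $\varepsilon$ on each unit interval. Then $E\le2K\varepsilon$.

### 5.1 Cycles of small cost

**Lemma 7.** *There is a constant $K_0$ of type $K$ such that every cycle of cost $\varepsilon\le1/K_0$ satisfies, for all $t$,*

$$1/K_0\le\|u(t)\|\le K_0,\qquad\int_t^{t+1}\|u\|_1^2\le K_0 .$$

*Proof.* By (6),

$$\tfrac{d}{dt}\|u+U_k\|^2\le K-\nu\|u\|_1^2+2\langle g,u\rangle_++K\|g\|_{-3}.$$

It follows that $m^2\le K+K\varepsilon(m^2+m)$. For small $\varepsilon$ this gives $m\le K$, and integration gives the bound on $\int\|u\|_1^2$.

Next, $V_0=\|u\|^2+\langle Xu,u\rangle$ satisfies

$$\dot V_0\le-6\|u\|^2+K\|u\|^3+h,\qquad h=2\langle g,u\rangle_++Km\|g\|_{-3}.$$

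So there is $\rho'=1/K$ such that $\dot V_0\le-V_0/K+h$ while $V_0\le\rho'$. The integral of $h$ on unit intervals is at most $K\varepsilon m^2$.

Suppose $V_0\le\rho'/2$ at some time. For small $\varepsilon$, $V_0$ then stays below $\rho'$ at all later times, and hence at all times by periodicity. But then $m^2\le\max V_0\le K\varepsilon m^2$, which is impossible for small $\varepsilon$. Therefore $K\|u\|^2\ge V_0>\rho'/2$ throughout. ∎

### 5.2 A lower bound on the number of modes

To prove (b), suppose that $V$ solves (SOS) with $n$ modes. Suppose also that $u$ is a cycle of cost $\varepsilon\le\lambda^{-3}/K$, with $K$ sufficiently large. Lemma 7 applies, since $\lambda\ge\lambda_1$. We will modify the coordinates $x(t)=(a,s)$ of $u$ to obtain a periodic solution of (4).

Let $\alpha(t)\in\mathbb R^n$ and $\beta(t)\ge0$ be the periodic solutions of

$$\dot\alpha=-\alpha+P_ng,\qquad\dot\beta=-\beta+2\langle g,u\rangle_+ .$$

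Then $|\alpha|+\beta\le K\lambda^{3/2}\varepsilon$. Let $\zeta'=\lambda^{-3/2}/K_3\le1$, with $K_3$ a large constant of type $K$, and put

$$x'=(a',s')=(a-\alpha,\ s-\beta+\zeta').$$

The bound on $\varepsilon$ is chosen after $K_3$, so that $|\alpha|+\beta\le\zeta'/K$ for as large a $K$ as we need. Then

$$s'\ge s,\qquad q'^2:=s'-|a'|^2\ge q^2+\zeta'/2,\qquad|x'-x|\le2\zeta' .$$

We have $\dot a'=P_nF(u)+\alpha$. By (2) and (3),

$$\|\dot a'-f(a')\|_{-3}\le\tfrac12\sqrt{C_0}\,q\sqrt{1+s}+K|\alpha|\le\sqrt{C_0}\,q'\sqrt{1+s'},$$

because $K|\alpha|\le\zeta'/2\le q'$ and $C_0\ge4$.

On the region concerned, $w$ has Lipschitz constant at most $K\lambda$. So (3) and Lemma 7 give

$$\dot s'\le2\langle u,\mathcal Lu\rangle+\beta\le w(x')+K\lambda\zeta'-\lambda^{-1/2}/K_0^2\le w(x')$$

when $K_3$ is large.

Thus $x'$ solves (4), and $\frac{d}{dt}V(x')\le-s'<0$ along a periodic path. This is impossible. Hence $\delta\ge\lambda^{-3}/K$, and (b) follows from $\lambda\le Cn^{2/D}$. ∎

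### 5.3 Positivity of the margin

If $\delta>0$, the flow is globally stable by part (a) and Lemma 1.

Suppose $\delta=0$, and take cycles $u_j$ whose costs tend to zero. By Lemma 7 and (2), they are bounded in $L^\infty L^2\cap L^2_{loc}H^1_0$. Their time derivatives are bounded in $L^1_{loc}$ with respect to $\|\cdot\|_{-3}$. By the Aubin–Lions–Simon theorem [17, Corollary 4], such a family is relatively compact in $L^2_{loc}L^2$.

Let $u$ be the limit of a subsequence. It solves (1), because the forces tend to zero. It satisfies the energy inequality, because $\langle g_j,u_j\rangle_+\to0$ in $L^1_{loc}$ and the dissipation is weakly lower semicontinuous. Finally, $\|u(t)\|\ge1/K_0$ for almost every $t$. So the flow is not globally stable.

It remains to bound $M$. Let $v$ be a complex field with finitely many modes and $\|v\|=1$, with its phase chosen so that $\|\operatorname{Re}v\|^2\ge\frac12$. For $h>0$, the cycle $h\operatorname{Re}(e^{i\omega t}v)$ has cost at most $C\|(i\omega-\mathcal L)v\|+Ch$. Letting $h\to0$ gives $\|(i\omega-\mathcal L)v\|\ge\delta/C$. Such fields are dense in the unit sphere of the domain of $A$, in its graph norm, so $M\le C/\delta$. This proves (c). ∎

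### 5.4 Two-dimensional flows

In two dimensions the margin can be bounded by more familiar quantities. The proof is in Appendix B.

**Proposition 8.** *Let $D=2$.*

1. *Suppose $T\ge1$, and every solution of (1) with $\|u(0)\|\le K_0$ satisfies $\|u(T)\|\le1/(2K_0)$. Then $1/\delta\le e^{KT}$.*
2. *Suppose $\mathcal G\ge1$, and every solution of $\dot v=F(v)+g$ with $\sup_t\|g\|\le1$ satisfies $\limsup_{t\to\infty}\|v\|\le\mathcal G\sup_t\|g\|$. Then $1/\delta\le e^K\mathcal G^6$.*

For fixed $Re$ and $M$, the required modes and degree are therefore polynomial in the ordinary $L^2$ gain from force to response. They are also at most singly exponential in the decay time.

## 6. Conclusions

For a linearly stable no-slip flow whose weak solutions all decay, a global SOS certificate exists with a number of modes and a degree polynomial in $Re/\delta$. The least number of modes for which (SOS) is solvable lies between $\delta^{-D/6}/K$ and $K\delta^{-D}$. Up to the factor $K$ and a power, the margin thus determines how many modes this problem needs.

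We do not claim that the exponents are optimal. The lower bound concerns the formulation (SOS), and uses the slack left in (3). We prove no lower bound on the degree, and close to the energy limit the quartic functionals of [1,7] have much smaller degree than ours. Finally, the size of the semidefinite program grows combinatorially with the modes and the degree, so the theorem does not give a polynomial-time algorithm.

## Appendix A. The quadratic estimates of Lemma 2

The analytic semigroup $e^{t\mathcal L}$ decays exponentially, by linear stability. Let

$$X_\infty=\int_0^\infty e^{t\mathcal L^*}e^{t\mathcal L}\,dt,$$

so that $2\langle X_\infty v,\mathcal Lv\rangle=-\|v\|^2$ on the domain of $A$.

Put $\mathcal R=(i\omega-\mathcal L)^{-1}$ and $\mathcal R_0=(i\omega+\nu A)^{-1}$. Then $\mathcal R=\mathcal R_0+\mathcal RL\mathcal R_0$ and $\|\mathcal R_0v\|_1\le\nu^{-1}\|v\|_{-1}$. By (2), $\|\mathcal Rv\|\le K\|v\|_{-1}$. Using the resolvent identity again,

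$$\|\mathcal Rv\|\le\|\mathcal R_0v\|+K\|L\mathcal R_0v\|_{-1}\le K\|\mathcal R_0v\| .$$

Since $\int\|\mathcal R_0v\|^2d\omega=\pi\nu^{-1}\|v\|_{-1}^2$, Plancherel's theorem gives $\int_0^\infty\|e^{t\mathcal L}v\|^2dt\le K\|v\|_{-1}^2$. Hence

$$|\langle X_\infty v,v'\rangle|\le K\|v\|_{-1}\|v'\|_{-1}.$$

Let $b=P_ka$. Then $P_k\mathcal La=\mathcal Lb+(P_kLQ_ka-Q_kLb)$. By (2), the term in parentheses has $\|\cdot\|_{-1}$ norm at most $C\lambda_k^{-1/2}\|a\|_1$. Since also $\|a\|^2-\|b\|^2\le\lambda_k^{-1}\|a\|_1^2$,

$$2\langle P_kX_\infty P_ka,\mathcal La\rangle\le-\|a\|^2+K\lambda_k^{-1/2}\|a\|_1^2 .$$

Moreover $2\langle a,\mathcal La\rangle\le-2\nu\|a\|_1^2+C_1\|a\|^2$, with $C_1$ of type $C$. So $X=(C_1+6)P_kX_\infty P_k$ satisfies the first inequality in (6) once $\lambda_k\ge K$.

For the second inequality, the identity $\langle a,La\rangle=\langle U,B(a,a)\rangle$ gives

$$\langle a+U_k,F(a)\rangle=-\nu\|a\|_1^2+\langle U-U_k,B(a,a)\rangle+\langle U_k,\mathcal La\rangle .$$

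By the embedding $H^1\subset L^4$, the middle term is at most

$$C\|U-U_k\|_1\|a\|_1^2\le C\lambda_k^{-1/2}\|U\|_2\|a\|_1^2.$$

The last term is at most $C\|a\|_1$. The inequality follows once $\lambda_k\ge K$. By (2), both requirements can be met with $k\le K$. ∎

## Appendix B. Comparison of margins in two dimensions

We prove Proposition 8. Let $u$ be a cycle of cost at most $\varepsilon$, where $0<\varepsilon\le1/K_0$. By Lemma 7 we may shift time so that $\|u(0)\|_1\le K$. As in continuous data assimilation [18], solve

$$\dot v=F(v)+\mu(u-v),\qquad v(0)=u(0),$$

where $0\le\mu\le K$. The field $v+U$ solves the two-dimensional Navier–Stokes equations with linear damping and a force bounded by $K$ in $L^2$. The energy and enstrophy estimates and the uniform Gronwall lemma [19, Ch. III] therefore give $\sup_t\|v\|_1\le e^K$.

Choose $l$ with $\lambda_l$ comparable to $\varepsilon^{-2/3}$. Put

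$$v_l=P_lv,\qquad y=u-v_l,\qquad h=P_lF(v)-F(v_l).$$

Ladyzhenskaya's inequality gives $\|Q_lv'\|_{L^4}\le C\lambda_l^{-1/4}\|v'\|_1$ for every $v'$. Together with (2), this yields $\|h\|_{-1}\le e^K\lambda_l^{-1/4}$. The difference $y$ satisfies

$$\dot y=\mathcal Ly-B(y,u)-B(v_l,y)+g-h-\mu y+\mu Q_lu .$$

Take the inner product with $y$, and use

$$\begin{gathered}
|\langle y,B(y,u)\rangle|\le C\|y\|\|y\|_1\|u\|_1,\qquad \langle y,Q_lu\rangle\le\|u\|_1^2/\lambda_l,\\
\langle g,y\rangle\le\langle g,u\rangle_++\lambda_l\|v\|_1\|g\|_{-3}.
\end{gathered}$$

This gives

$$\tfrac{d}{dt}\|y\|^2\le\big(K_4(1+\|u\|_1^2)-2\mu\big)\|y\|^2+h_1(t),$$

where $K_4$ is independent of $\mu$. The function $h_1\ge0$ has integral at most $e^K(\lambda_l^{-1/2}+\varepsilon\lambda_l)\le e^K\varepsilon^{1/3}$ on unit intervals. The quantities $\|y(0)\|^2$ and $\|Q_lv(t)\|^2$ obey the same bound.

For the first claim, take $\mu=0$. Gronwall's inequality and Lemma 7 give

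$$\frac1{2K_0}\le\|u(T)-v(T)\|\le e^{KT}\varepsilon^{1/6},$$

so $\varepsilon\ge e^{-KT}$.

For the second claim, take $\mu=K_4(1+K_0)$. The coefficient of $\|y\|^2$ then has integral at most $-\mu$ on every unit interval. Hence $\sup_t\|u-v\|\le e^K\varepsilon^{1/6}$, and the force $\mu(u-v)$ acting on $v$ obeys a bound of the same form. If that bound exceeds one, then $\varepsilon\ge e^{-K}$. Otherwise the hypothesis gives

$$1/K_0\le\limsup_{t\to\infty}\|u\|\le e^K\mathcal G\,\varepsilon^{1/6}.$$

In both cases $\varepsilon\ge e^{-K}\mathcal G^{-6}$. Cycles of cost greater than $1/K_0$ satisfy both lower bounds trivially, which completes the proof. ∎
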